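# A Short Regret Proof for Zero-Inflated Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-inflated bandit, each reward is a Bernoulli variable times a non-zero value that is seen only when the Bernoulli variable equals one. Wei, Wan, Shi and Song proposed an algorithm that multiplies two upper confidence bounds, and bounded its regret under sub-Weibull noise. We give a short proof of their theorem for every tail parameter and with their tuning constants. The only result we quote is Hoeffding's inequality. The resulting bound is also stronger: one of their three terms disappears, and another no longer depends on the non-zero probabilities. Finally, we determine when the initial value printed in their pseudo-code, which differs from the index used in their analysis, preserves the guarantee.

## 1 Introduction

In advertising, pricing and similar applications, most actions earn nothing and a few earn a random amount. Wei et al. [1] model this by a zero-inflated (ZI) bandit. Arm $k$ pays a non-zero reward with probability $p_k$, and that reward has mean $\mu_k$. Their Upper Confidence Bound (UCB) algorithm multiplies an upper bound on $p_k$ by an upper bound on $\mu_k$. For sub-Weibull noise with tail parameter $\theta$ and gaps $\Delta_k$, their main theorem [1, Theorem 4.1] bounds the regret by

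$$
\mathcal R(T)\lesssim \sum_{k=2}^K\frac{\log T}{p_k^2\Delta_k}+\sum_{k=2}^K\frac{\log^{(1/\theta)\vee1}T}{p_k}+\frac{\log T}{p_1^2}\sum_{k=2}^K\Delta_k. \tag{1}
$$

The length of the original proof has two sources, and both can be avoided.

- **A random sample size.** The estimate of $\mu_k$ uses a random subset of the pulls. The proof in [1] shows that the size of this subset concentrates, and carries the resulting errors through the analysis. We instead index each factor by its own number of observations. Non-zero rewards are converted into pulls only once, in expectation, by an exact identity.
- **Sub-Weibull concentration.** The proof in [1] quotes a different theorem for each of three tail regimes and then passes through an Orlicz norm. A regret proof already pays for a union bound over $T$ sample sizes, so it can also afford to truncate all $T$ noise variables. One Chernoff bound then covers every $\theta>0$.

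| | Proof in [1] | This proof |
|---|---|---|
| Sub-Weibull concentration | three quoted theorems and an Orlicz norm | one direct lemma |
| Random sample size | a separate lemma and a burn-in period | one identity |
| Slack parameters per pair of arms | four | none |
| Second term of (1), per arm | $p_k^{-1}\log^{(1/\theta)\vee1}T$ | $\log^{(1/\theta)\vee1}T$ |
| Third term of (1), per arm | $p_1^{-2}\Delta_k\log T$ | absent |

*Table 1: The two analyses compared.*

**Contributions.** First, we give a self-contained proof of (1) for the index analyzed in [1]. Second, the same argument yields a sharper bound with explicit constants (Theorem 3.1). Third, we resolve a discrepancy in [1] concerning an arm that has paid only zeros so far. Its upper bound on $\mu_k$ is infinite under the formula used in their proof, but equals $1$ in their pseudo-code. With the value $1$, we show that (1) holds if $p_1\ge1-e^{-(p_1\mu_1)^2}$ and can fail otherwise (Proposition 3.2).

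**Related work.** The closest work is [1], which contains the only other proof of (1) that we know. We take from it the model, the algorithm and the division of the gap between the two factors in (6). Our other ingredients are also known. First, the good-event argument and the reward-stack construction are standard in UCB analysis [2, 3]. Second, replacing the probability of an observation by its indicator is the idea behind Wald's identity. Slivkins [4] uses it for clicks, and Liu et al. [5] call it triggering-probability equivalence. Concentration of the observation count, as in [1], is the route taken for censored bandits in [6]. Third, truncation followed by a Chernoff bound is classical [7], and our Taylor estimate follows Bakhshizadeh et al. [8, Lemma 4]. The inequalities of [9, 10] are sharper for a single sample size, but they rest on Latała's moment estimates and are not needed here. What we add is the observation that these elementary tools suffice for the whole theorem, including its tuning constants.

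## 2 Zero-Inflated Multi-Armed Bandits

**Setup.** There are $K$ arms and $T\ge2$ rounds. Pulling arm $A_t=k$ gives the reward $R_t=X_tY_t$, where $Y_t\sim\operatorname{Bernoulli}(p_k)$ and $X_t\neq0$ has mean $\mu_k$. Given the arm, $X_t$ and $Y_t$ are independent of each other and of the past. The noise is $\operatorname{subW}(\theta;C)$ for known $\theta,C>0$, meaning that

$$\mathbb E\exp\big(|X_t-\mu_k|^\theta/C^\theta\big)\le2 .$$

As in [1], the mean rewards $r_k=p_k\mu_k$ lie in $(0,1)$ and arm 1 is optimal. Let $\Delta_k=r_1-r_k$, and let $N_k$ be the total number of pulls of arm $k$. The regret is $\mathcal R(T)=\sum_k\Delta_k\mathbb EN_k$. The symbol $\lesssim$ hides constants that depend only on $\theta$ and $C$. We write $x_+=x\vee0$ and

$$
a=(1/\theta)\vee1,\qquad \delta=4/T^2,\qquad s=\log(4/\delta)=2\log T .
$$

### 2.1 The product UCB algorithm

At the start of a round, let $c_k$ count the past pulls of arm $k$, and let $b_k$ count those with a non-zero reward. Let $\widehat\mu_k$ be the average of these $b_k$ rewards, and put $\widehat p_k=b_k/c_k$. The two confidence radii are

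$$
v(c)=\sqrt{\frac{\log(2/\delta)}{2c}}<\sqrt{\frac{\log T}{c}},\qquad
w(b)=\alpha\sqrt{\frac sb}+\beta\,\frac{s^a}{b}.
$$

Here $\alpha=2\sqrt2\,eD(\theta)C$ and $\beta=4eD(\theta)E(\theta)C$, where $D(\theta)$ and $E(\theta)$ are the constants of [1], recalled in Appendix A. The second radius is written in [1] in terms of $c_k\widehat p_k$, which is exactly $b_k$.

> **Algorithm 1** (Wei et al. [1]). Pull each arm once. In each later round, pull an arm maximizing $U_k^\mu U_k^p$, where
> $$U_k^p=\widehat p_k+v(c_k),\qquad U_k^\mu=\begin{cases}\widehat\mu_k+w(b_k),&b_k\ge1,\\ u,&b_k=0.\end{cases}$$

The analysis in [1, Appendix F.1] defines $U_k^\mu$ by the first formula throughout. Since $w(0)=\infty$, this corresponds to $u=\infty$. The pseudo-code in [1] has $u=1$. We treat both choices.

### 2.2 Validity of the confidence radius

Put $\kappa=(4a/e)^{2a}$ and $V=\kappa+\frac12$.

**Lemma 2.1.** *Let $Z_1,\dots,Z_T$ be i.i.d. with mean zero and $\mathbb Ee^{|Z_1|^\theta}\le2$. With probability at least $1-4Te^{-s}=1-4/T$,*

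$$
\Big|\sum_{i=1}^bZ_i\Big|\le2\sqrt{Vbs}+2s^a\,\mathbf 1\{\theta<2\}\qquad\text{for all }b\le T .
$$

Applying the lemma to the noise divided by $C$ shows that $w(b)$ is a valid radius for all $b\le T$ at once, provided that

$$
\alpha\ge2C\sqrt V,\qquad \beta\ge2C\,\mathbf 1\{\theta<2\}. \tag{2}
$$

Appendix A proves the lemma and checks that the constants of [1] satisfy (2).

## 3 Theory

### 3.1 Regret bound

**Theorem 3.1.** *Consider a $K$-armed ZI bandit with $\operatorname{subW}(\theta;C)$ noise. Run Algorithm 1 with $u=\infty$, or with any $u\ge\mu_1$. Then every arm with $\Delta_k>0$ satisfies*

$$
\Delta_k\mathbb EN_k\le\Big(\frac{4(r_1+r_k)^2}{p_k^2}+128\alpha^2p_k\Big)\frac{\log T}{\Delta_k}+8\beta(2\log T)^a+\Big(18+\frac1{p_k}\Big)\Delta_k. \tag{3}
$$

*Consequently,*

$$
\mathcal R(T)\lesssim\sum_{k:\Delta_k>0}\Big(\frac{\log T}{p_k^2\Delta_k}+\log^{(1/\theta)\vee1}T\Big). \tag{4}
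$$

Since $p_k\le1$, the bound (4) implies (1). The proof is in Appendix B.1.

### 3.2 The printed initial value

Although $r_1<1$, the mean $\mu_1=r_1/p_1$ may be large. The value $u=1$ then need not be optimistic, and an early run of zeros can eliminate the best arm.

**Proposition 3.2.** *Run Algorithm 1 with $u=1$.*

*(i) If $p_1\ge1-e^{-r_1^2}$, then (3) holds with $20$ in place of $18$. Hence (4) and (1) hold.*

*(ii) For every arm with $p_1<1-e^{-r_1^2}$, there is a two-armed instance in which it is optimal and $\mathcal R(T)=\Omega(T^\eta)$ for some $\eta>0$. Hence (1) fails.*

The condition in (i) holds whenever $\mu_1\le1$. Part (ii) shows that no weaker condition on the optimal arm is enough. For example, take $p_1=1/20$ and $\mu_1=15$, and let the second arm always pay $1/2$. The proof in Appendix B.2 then gives $\eta>3/4$.

## 4 Discussion

**Smaller radii.** The proof of (3) uses $\alpha$ and $\beta$ only through (2), so the algorithm may be run with equality there. At $\theta=1/2$, this lowers $\alpha$ from about $5\times10^4\,C$ to less than $18C$.

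**Scope.** We have treated the light-tailed UCB theorem. The results of [1] on heavy tails, Thompson sampling and contextual bandits concern other algorithms, and we make no claim about them.

## Appendix A: Proof of the Lemma

**Proof of Lemma 2.1.** Write $Z=Z_1$, and set

$$\widetilde Z=Z\wedge s^{1/\theta},\qquad W=1\vee|Z|^\theta,\qquad h=2s^{a-1}\mathbf 1\{\theta<2\}.$$

For any $\lambda>0$ with $\lambda h\le1$, we have the pointwise bounds

$$
2\lambda\widetilde Z_+\le\lambda^2+W,\qquad Z^2e^{W/2}\le\kappa\, e^{|Z|^\theta}. \tag{5}
$$

If $\theta\ge2$, the first bound follows from $2\lambda|Z|\le\lambda^2+Z^2$. If $\theta<2$, it follows from $\widetilde Z_+\le s^{a-1}W$. This last inequality is immediate for $\theta\ge1$, and for $\theta<1$ we have $\widetilde Z_+=\widetilde Z_+^{1-\theta}\widetilde Z_+^{\theta}\le s^{a-1}|Z|^\theta$.

If $|Z|\le1$, the second bound holds because $\sqrt e\le(4/e)^2\le\kappa$. Otherwise it follows from $Z^2\le W^{2a}\le\kappa e^{W/2}$, since $\kappa=\max_{y\ge0}y^{2a}e^{-y/2}$.

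Now use $e^x\le1+x+\frac12x^2e^{x_+}$, together with $\mathbb E\widetilde Z\le0$, $|\widetilde Z|\le|Z|$ and (5):

$$
\mathbb Ee^{\lambda\widetilde Z}\le1+\tfrac12\lambda^2e^{\lambda^2/2}\,\mathbb E\big[Z^2e^{W/2}\big]\le1+\kappa\lambda^2e^{\lambda^2/2}\le e^{V\lambda^2}.
$$

By Markov's inequality, $\sum_{i\le b}\widetilde Z_i$ exceeds $bV\lambda+s/\lambda$ with probability at most $e^{-s}$. The choice $1/\lambda=\sqrt{Vb/s}+h$ is admissible and makes this threshold at most $2\sqrt{Vbs}+hs$.

Apply the same argument to the variables $-Z_i$. A union bound over both signs and all $b\le T$ costs $2Te^{-s}$. Truncation changes nothing unless some $|Z_i|$ exceeds $s^{1/\theta}$, and by Markov's inequality this also has probability at most $2Te^{-s}$. ∎

**Verification of (2).** For $\theta\ge1$ we have $V=16/e^2+1/2<3$, so $2\sqrt V<\sqrt{12}$. The constants of [1] are as follows.

- For $\theta\ge2$, $D=\sqrt{17/(6e^2)}\,(C^{-1}\vee C^{\theta/2-1})$ and $E=0$. Thus $\alpha=\sqrt{68/3}\,(1\vee C^{\theta/2})\ge\sqrt{12}\,C$.
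- For $1\le\theta<2$, $D=\sqrt{3/(2e^2)}\,(C^{-1}\vee C^{\theta-1})$ and $E=1/\sqrt6$. Thus $\alpha=\sqrt{12}\,(1\vee C^\theta)\ge\sqrt{12}\,C$ and $\beta=2(1\vee C^\theta)\ge2C$.
- For $\theta<1$, $D=2^a\sqrt8\,e^3(2\pi)^{1/4}e^{1/24}(e^{2/e}a)^a\ge(2a)^a$ and $E=2^{2a-1/2}\ge1$. Since $V\le2(2a)^{2a}$, both inequalities in (2) follow.

## Appendix B: Proof of the Regret Bounds

### B.1 Proof of Theorem 3.1

Give each arm two independent i.i.d. stacks, one of Bernoulli indicators and one of non-zero values. A pull reads the next indicator, and reads the next value only if that indicator is $1$. This produces the reward process of Section 2. Moreover, $\widehat p_j$ averages the first $c_j$ indicators of arm $j$, and $\widehat\mu_j$ averages its first $b_j$ values. Fix an arm $k$ with $\Delta_k>0$.

**Step 1: The good event.** Let $\mathcal G$ be the event that, for both $j\in\{1,k\}$ and all $1\le n\le T$:

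- the average of the first $n$ indicators of arm $j$ is within $v(n)$ of $p_j$;
- the average of the first $n$ values of arm $j$ is within $w(n)$ of $\mu_j$.

Hoeffding's inequality [11] states that an average of $n$ independent Bernoulli variables deviates from its mean by more than $x$ with probability at most $2e^{-2nx^2}$. At $x=v(n)$ this equals $4/T^2$. With Lemma 2.1 and (2), we obtain

$$\mathbb P(\mathcal G^c)\le2\,(4/T+4/T)=16/T.$$

**Step 2: Arm $k$ is pulled only while one of its counters is small.** Suppose that $\mathcal G$ holds and $A_t=k$ for some $t>K$. Then $U_1^p\ge p_1>0$ and $U_1^\mu\ge\mu_1>0$, where the case $b_1=0$ uses $u\ge\mu_1$. Therefore

$$
U_k^\mu U_k^p\ \ge\ U_1^\mu U_1^p\ \ge\ r_1=\Big(\mu_k+\frac{\Delta_k}{2p_k}\Big)\Big(p_k+\frac{p_k\Delta_k}{r_1+r_k}\Big). \tag{6}
$$

Since $U_k^p>0$, at least one of $U_k^\mu$ and $U_k^p$ is as large as the corresponding factor on the right. On $\mathcal G$ we also have $U_k^p\le p_k+2v(c_k)$ and $U_k^\mu\le\mu_k+2w(b_k)$, with $w(0)=\infty$. Hence

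$$
2v(c_k)\ge\frac{p_k\Delta_k}{r_1+r_k}\qquad\text{or}\qquad w(b_k)\ge\frac{\Delta_k}{4p_k}.
$$

In the second case, one of the two terms of $w(b_k)$ is at least $\Delta_k/(8p_k)$. Solving for the counters gives

$$
c_k\le n_k:=\frac{4(r_1+r_k)^2\log T}{p_k^2\Delta_k^2}
\qquad\text{or}\qquad
b_k\le m_k:=\frac{64\alpha^2p_k^2s}{\Delta_k^2}+\frac{8\beta p_ks^a}{\Delta_k}.
$$

**Step 3: Counting.** The following two counts do not assume $\mathcal G$. Every pull of arm $k$ increases $c_k$, so at most $n_k+1$ pulls occur while $c_k\le n_k$.

For the other counter, let $I_t$ indicate that $A_t=k$ and that $b_k\le m_k$ at the start of round $t$. The variable $I_t$ is determined before $Y_t$ is read, and every round with $I_tY_t=1$ increases $b_k$. Thus

$$
p_k\,\mathbb E\sum_{t=1}^TI_t=\mathbb E\sum_{t=1}^TI_tY_t\le m_k+1 .
$$

Adding the initial pull, and at most $T$ pulls on $\mathcal G^c$, gives

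$$
\mathbb EN_k\le1+T\,\mathbb P(\mathcal G^c)+(n_k+1)+\frac{m_k+1}{p_k}\le18+n_k+\frac{m_k+1}{p_k}.
$$

Multiplying by $\Delta_k$ proves (3). The bound (4) follows because $r_1,r_k,p_k,\Delta_k\le1$ and $\log T\ge\log2$. ∎

*Remark.* The pseudo-code in [1] does not display counter updates in the first $K$ rounds, and starts from $U_k^p=1$. The proof also covers that reading. Start the indicator stacks at round $K+1$, and note that $1\ge p_1$ and that Step 3 allows $c_k=0$. If $\widehat\mu_j$ includes one uncounted value, its error on $\mathcal G$ is at most $w(b_j+1)\le w(b_j)$.

### B.2 Proof of Proposition 3.2

With $u=1$, the index of arm 1 equals $v(c_1)$ for as long as $b_1=0$.

**Part (i).** The proof above used $u\ge\mu_1$ only to ensure $U_1^\mu U_1^p\ge r_1$ when $b_1=0$. Now $v(c_1)\ge r_1$ whenever $c_1\le x:=r_1^{-2}\log(T/\sqrt2)$. It is therefore enough to remove from $\mathcal G$ the event that the first $\lfloor x\rfloor+1$ indicators of arm 1 are all zero. This event has probability at most

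$$(1-p_1)^x\le e^{-r_1^2x}=\sqrt2/T,$$

so the bound on $\mathbb EN_k$ grows by less than $2$.

**Part (ii).** Put $\ell=-\log(1-p_1)<r_1^2$ and choose $r_2\in(\sqrt\ell,r_1)$. Let arm 2 always pay $r_2$. Its noise is zero, hence $\operatorname{subW}(\theta;C)$, and its index is always at least $r_2$.

Let $n=\lceil r_2^{-2}\log T\rceil$, so that $v(n)<r_2$. If the first $n$ indicators of arm 1 are zero, then arm 1 is pulled at most $n$ times. This happens with probability $e^{-\ell n}\ge(1-p_1)T^{-\ell/r_2^2}$. For $T\ge n$, it follows that

$$
\mathcal R(T)\ge\Delta_2(1-p_1)\,T^{-\ell/r_2^2}\,(T-n)=\Omega(T^\eta),\qquad \eta=1-\ell/r_2^2>0. \qquad ∎
$$
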